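# A sharp bound on non-identifiability in the additive coefficient model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the additive coefficient model, the coefficients of $d_1$ regressors are additive functions of $d_2$ tuning variables. We ask how far identification can fail when the regressors depend functionally on the tuning variables. Suppose that the law of the tuning variables is equivalent to a product measure and that, given any one of them, each linear relation among the regressors is in force with probability zero. If the conditional second moment matrix of the regressors has nullity at most $q$, the unidentified coefficient functions form a space of dimension at most $q(q+1)\le d_1(d_1-1)$. The bound is attained for every $q<d_1$ and $d_2\ge2$. Among analytic designs, the value $d_1(d_1-1)$ occurs exactly when the regressor vector is proportional to a bilinear function of transforms of two tuning variables. Under a uniform small-ball version of the assumptions, the norm inequality underlying the estimation theory holds modulo $q(q+1)$ directions, with a constant free of $d_2$. For bounded, smooth, $\beta$-mixing models, spline least squares then attains the univariate rate modulo a computable space of that dimension.

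**Keywords:** Concurvity; Identification; Matrices of bounded rank; Small-ball condition; Varying coefficient model

## 1. Introduction

Additive structure is imposed on a regression function so that its parts can be estimated at univariate rates and interpreted one at a time. Both purposes require that the whole determine the parts. We examine this requirement in the additive coefficient model of Xue & Yang (2006a),
$$Y=\alpha(X)^\top T+\sigma(X,T)\varepsilon,\qquad \alpha(x)=c+\sum_{s=1}^{d_2}\alpha_s(x_s),\tag{1.1}$$
with regressors $T\in\mathbb R^{d_1}$, tuning variables $X=(X_1,\dots,X_{d_2})$ and $E(\varepsilon|X,T)=0$. The theory of this model rests on the inequality
$$E\{b(X)^\top T\}^2\ge C\|b\|^2\quad\text{for all additive } b,\tag{1.2}$$
in which $\|\cdot\|$ is an $L^2$ norm.

Xue & Yang (2006a) assume (1.2), and also require $S(x)=E(TT^\top|X=x)$ to be uniformly positive definite. Xue & Yang (2006b) derive the former from the latter. Nonsingularity of $S$ is also the usual identification condition without additivity (Newey & Stouli 2018). The closest earlier work is Lee, Mammen & Park (2012), who allow one kind of singularity. There some regressors are themselves tuning variables, the distinct covariates have a law comparable to a product measure, and no coefficient depends on its own regressor. The resulting ambiguities are listed explicitly and removed by constraints.

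Regressors can depend on tuning variables in many other ways. In their analysis of the sunspot data, Xue & Yang (2006a) observe that a competing model is unidentified because its index is a linear combination of its regressors. Their own model is exposed to a subtler failure. Take $T=(1,Z)^\top$ with $Z=X_1+X_2$. The regressors are not collinear given either tuning variable, and yet
$$(X_1+X_2)\cdot1-1\cdot Z=0,\qquad (X_1^2-X_2^2)\cdot1-(X_1-X_2)Z=0.$$
Two directions are therefore unidentified. Could a different dependence produce three, or a number that grows with $d_2$? In the terminology of Buja, Hastie & Tibshirani (1989), we are asking for the largest dimension of the concurvity space. Compactness arguments (Bickel et al. 1993, Appendix A.4) show in regular cases that such spaces are finite dimensional, but give no bound.

We assume that the law of $X$ is equivalent to a product measure, and exclude collinearity given a single tuning variable in the sense of (A2) below. Let $q$ bound the nullity of $S(x)$. The results are as follows.

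1. At most $q(q+1)$ directions are unidentified, and this is sharp. With two regressors, two directions are thus the worst possible.
2. Under uniform small-ball conditions, (1.2) holds modulo $q(q+1)$ directions, with a constant that does not depend on $d_2$. This covers nearly singular designs as well.
3. An analytic design has $d_1(d_1-1)$ unidentified directions if and only if it is bilinear in transforms of two tuning variables.

The first result has a linear precedent. For semi-primitive linear spaces of matrices of rank at most $q$, Atkinson & Lloyd (1981) and Atkinson (1983) obtain the bound $q(q+1)/2$; see de Seguins Pazzis (2012, Theorem 1). We deal with sums of arbitrary nonlinear families of matrices, where the sharp bound is twice as large. For $T=u(X_1)-v(X_2)$, our equation is that of infinitesimal rigidity of a complete bipartite framework (Bolker & Roth 1980). The proof of the third result ends with the classical description of a Segre variety by its two rulings (Harris 1992).

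Section 2 states the three results. Section 3 applies the second to spline estimation, and section 4 gives examples. The remaining assumptions and the proofs are in the Appendix.

## 2. The unidentified space

### 2.1 Setting

Throughout, $E|T|^2<\infty$, and $X$ has an almost everywhere positive density $\varphi$ with respect to a product probability measure $\mu=\mu_1\times\cdots\times\mu_{d_2}$. The subscript $-s$ denotes omission of coordinate $s$.

A function is called additive if it has the form $b(x)=a+\sum_sb_s(x_s)$, with $a\in\mathbb R^{d_1}$ and $b_s$ measurable with values in a prescribed subspace $U_s\subset\mathbb R^{d_1}$. Model (1.1) has $U_s=\mathbb R^{d_1}$. Coordinate subspaces give the zero restrictions used by Hastie & Tibshirani (1993) and Lee, Mammen & Park (2012).

Let $W(x)$ be the null space of $S(x)$. It consists of the linear relations that $T$ satisfies when $X=x$. The regression function determines $\alpha$ up to a member of
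$$\mathcal N=\{b\text{ additive}:b(X)^\top T=0\text{ a.s.}\}=\{b\text{ additive}:b(x)\in W(x)\text{ a.e.}\}.$$
Functions equal almost everywhere are identified, so moving constants between components does not contribute to $\mathcal N$. We impose two conditions.

**(A1)** $\dim W(x)\le q$ almost everywhere, where $0\le q<d_1$.

**(A2)** $E(TT^\top)$ is nonsingular. For each $s$, almost every $x_s$ and every nonzero $v\in U_s$,
$$\mu_{-s}\{x_{-s}:v\in W(x_s,x_{-s})\}=0.$$

Condition (A2) allows $T$ to be a deterministic function of $X$. If $U_s=\mathbb R^{d_1}$, it implies (A1) with $q=d_1-1$.

### 2.2 Dimension

**Theorem 1.** *Under (A1) and (A2), $\dim\mathcal N\le q(q+1)$. For all $0\le q<d_1$ and $d_2\ge2$, equality holds for some design with $U_s=\mathbb R^{d_1}$.*

The two factors have different origins. At one point, a member of $\mathcal N$ has at most $q$ degrees of freedom, and $q+1$ points suffice to pin down one of its components. Repeating this count for each component would introduce a factor $d_2$. The proof avoids that factor by showing that the degrees of freedom spent on one component are unavailable to the next.

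For real analytic $S$ and unrestricted components, which is assumption (A4), the theorem gives a dichotomy.

**Corollary 1.** *Assume (A4). If some $E(TT^\top|X_s)$ is singular with positive probability, then $\dim\mathcal N=\infty$. Otherwise (A2) holds and $\dim\mathcal N\le d_1(d_1-1)$.*

**Proof.** In the first case, take a measurable null vector $v(x_s)$ that is nonzero on a set of positive measure. Then $g(x_s)v(x_s)\in\mathcal N$ for every scalar function $g$. In the second case, note that if $S(x_s,\cdot)v$ vanishes on a set of positive measure, it vanishes identically. This gives $E(TT^\top|X_s=x_s)v=0$, so $v=0$. ∎

### 2.3 Stability

Exact functional dependence is a boundary case, and designs near it matter just as much. Let $\mathcal H$ be the Hilbert space of additive functions in $L^2(\mu)$. With centered components, its norm is
$$\|b\|^2=|a|^2+\sum_s\int|b_s|^2d\mu_s.$$
Assumption (A3) is the quantitative form of (A1) and (A2). It replaces each event of probability zero by a $t$-neighborhood of probability at most $\omega(t)$, where $\omega(t)\to0$ as $t\downarrow0$.

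**Theorem 2.** *Under (A3), there are a constant $C>0$, depending only on $d_1$ and $\omega$, and a subspace $\mathcal E\subset\mathcal H$ of dimension at most $q(q+1)$, such that*
$$E\{b(X)^\top T\}^2\ge C\inf_{e\in\mathcal E}\|b-e\|^2\qquad\text{for all }b\in\mathcal H.\tag{2.1}$$
*Moreover, (1.2) holds on $\mathcal H$ with some design-dependent constant if and only if $\mathcal N\cap\mathcal H=\{0\}$.*

Here is a sufficient condition for (A3) with $q=d_1-1$. Let $\mu$ be the product of the marginal laws, and suppose that $\varphi\ge\kappa>0$, $|T|\le M$ and
$$P(|v^\top T|\le t\,|\,X_s)\le\omega_0(t)\quad\text{for all $s$ and unit }v,\qquad\omega_0(0+)=0.\tag{2.2}$$
Markov's inequality gives $\kappa\,\mu_{-s}\{v^\top Sv\le t\}\le2\omega_0(\sqrt{2t})$, so $\omega$ depends only on $\kappa$, $M$ and $\omega_0$.

For independent tuning variables $\kappa=1$, whatever their number. For dependent ones, $\kappa$ and hence $\omega$ may deteriorate with $d_2$. The constant $C$ comes from a compactness argument and is not explicit.

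### 2.4 Extremal designs

**Theorem 3.** *Let $d_1\ge2$, and assume (A2) and the analyticity condition (A4). Then $\dim\mathcal N=d_1(d_1-1)$ if and only if there are indices $s\ne t$, measurable functions $u,v:\mathbb R\to\mathbb R^{d_1}$ and a bilinear map $L:\mathbb R^{d_1}\times\mathbb R^{d_1}\to\mathbb R^{d_1}$ such that*
$$T\text{ is almost surely a scalar multiple of }L\{u(X_s),v(X_t)\}.\tag{2.3}$$

Under (2.3), each bilinear form in $u(X_s)$ and $v(X_t)$ can be represented by coefficients depending on $X_s$ alone, and also by coefficients depending on $X_t$ alone. There are $d_1^2$ independent forms, and the two representations coincide on a subspace of dimension $d_1$. The theorem says that no other mechanism reaches the bound.

## 3. Implementation

Theorem 2 tells us how many directions to set aside, so no threshold for small eigenvalues is needed.

Let $X\in[0,1]^{d_2}$, let $\mu$ be uniform and let $U_s=\mathbb R^{d_1}$. Consider the additive functions whose components are piecewise polynomials of degree less than $p$ on $J$ equal intervals. Let the columns of $\Psi(x)$ be an orthonormal basis of this subspace of $\mathcal H$. Given observations $(Y_i,X_i,T_i)$, $i\le n$, proceed as follows.

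1. Form $g_i=\Psi(X_i)^\top T_i$ and $\hat\Gamma=n^{-1}\sum_ig_ig_i^\top$.
2. Take any minimizer $\hat\theta$ of $\sum_i(Y_i-g_i^\top\theta)^2$, and put $\hat\alpha=\Psi\hat\theta$.
3. Let $\hat{\mathcal E}$ be spanned by the functions $\Psi\theta$, where $\theta$ runs through orthonormal eigenvectors for the $q(q+1)$ smallest eigenvalues of $\hat\Gamma$.

Assumption (A5) requires bounded variables, $p$ bounded derivatives and summable $\beta$-mixing coefficients.

**Theorem 4.** *Assume (A3) and (A5), and let $J\asymp n^{1/(2p+1)}$. The design and $d_2$ may vary with $n$, provided that $d_1$, $q$, $\omega$ and the bounds in (A5) are fixed and $d_2^2J^2/n\to0$. Then*
$$\inf_{e\in\hat{\mathcal E}}\|\hat\alpha+e-\alpha\|^2=O_p\{d_2\,n^{-2p/(2p+1)}\}.$$

The output is thus an affine space of dimension $q(q+1)$ that passes within the usual distance of the true coefficients, whether or not they are identified.

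## 4. Examples

### 4.1 Polynomials in a sum

Let $X$ be uniform on $[0,1]^{d_2}$, $Z=X_1+X_2$ and $T=(1,Z,\dots,Z^q,\xi^\top)^\top$, where $\xi$ consists of $d_1-q-1$ independent random signs. The nullity of $S$ is $q$. Condition (A2) holds because a nonzero polynomial has finitely many zeros.

If $P$ is a polynomial of degree at most $q$ in each of two variables, then
$$P(X_1,X_2)=P(X_1,Z-X_1)=P(Z-X_2,X_2).$$
The last two expressions are polynomials in $Z$ of degree at most $q$, with coefficients depending on $X_1$ and on $X_2$ respectively. The difference of the two coefficient vectors lies in $\mathcal N$. It vanishes only when $P$ is a polynomial of degree at most $q$ in $x_1+x_2$. Hence
$$\dim\mathcal N\ge(q+1)^2-(q+1)=q(q+1).$$

The same calculation applies to a wage equation that is quadratic in potential experience, with coefficients additive in age and schooling. Potential experience is age minus schooling minus a constant. If age and schooling have a positive density on a rectangle, exactly six directions are unidentified.

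### 4.2 A nearly singular design

Let $X$ be as above and $T=(1,X_1+X_2+\delta\xi)^\top$, where $\xi$ is an independent sign and $0<\delta\le1$. The smallest eigenvalue of $S$ is of order $\delta^2$. Bounds based on positivity of $S$ therefore degenerate in every direction as $\delta\to0$. Condition (2.2), however, holds uniformly in $\delta$ and $d_2$. By Theorem 2, at most two directions actually degenerate.

### 4.3 The role of (A2)

Without analyticity, nonsingularity of $E(TT^\top|X_s)$ is not enough. Let $X$ be uniform on $[0,1]^2$, and divide $[0,1]$ into $m$ equal intervals. Let $T_1=1$. Let $T_2$ be an independent sign when $X_1$ and $X_2$ fall in the same interval, and zero otherwise. Then $E(TT^\top|X_s)=\operatorname{diag}(1,1/m)$. But $(0,g(x_1)-g(x_2))^\top\in\mathcal N$ for each $g$ constant on the intervals, so $\dim\mathcal N\ge m-1$.

## Appendix

### A.1 Assumptions and an elimination lemma

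We write $k=d_1$. For a matrix $A$, $|A|$ is the Frobenius norm and $\operatorname{col}A$ the column space. For a random vector or matrix $V$, $\operatorname{dir}V$ is the linear span of the differences of points in its support. For independent summands, the dir of the sum is the sum of the dirs. Put
$$\Sigma=\varphi S/(1+\varphi\operatorname{tr}S),$$
so that $0\le\Sigma\le I$, and let $\lambda_1\le\dots\le\lambda_k$ be its eigenvalues.

**(A3)** For some $0\le q<k$, some function $\omega$ with $\omega(0+)=0$, and all $t>0$:

(a) $\mu\{\lambda_{q+1}\le t\}\le\omega(t)$;

(b) $\mu\{v^\top\Sigma v\le t\}\le\omega(t)$ for every unit $v\in\mathbb R^k$;

(c) $\mu_{-s}\{v^\top\Sigma(x_s,\cdot)v\le t\}\le\omega(t)$ for each $s$, almost every $x_s$ and every unit $v\in U_s$.

**(A4)** Each $U_s=\mathbb R^k$, each $\mu_s$ is equivalent to Lebesgue measure on an open interval, and $S$ is real analytic on the product of these intervals.

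**(A5)** In the setting of section 3, $\varphi$, $|T|$, $\sigma$ and the $p$-th derivatives of the $\alpha_s$ are bounded, where $p\ge1$. The process $(X_i,T_i)$ is strictly stationary, and the sum of its $\beta$-mixing coefficients is bounded. Given $(X_j,T_j)_{j\le i}$ and $(\varepsilon_j)_{j<i}$, the error $\varepsilon_i$ has mean zero and variance one.

**Lemma A.1.** *Let $\xi_1,\dots,\xi_m,\eta$ be independent random vectors, and let $W$ be a subspace of $\mathbb R^k$, depending measurably on them, with $\dim W\le q$ almost surely. Suppose that for each $s$ and almost every value of $\xi_s$, every nonzero $v\in U_s$ lies in $W$ with conditional probability zero. Let $\mathcal M$ be a finite dimensional space of random vectors $\sum_sf_s(\xi_s)+g(\eta)$, with $f_s\in U_s$, that lie in $W$ almost surely. Define*
$$W'(\eta)=\{v:P(v\in W|\eta)=1\},\qquad r=\operatorname{ess\,sup}\dim W'.$$
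*Then the members of $\mathcal M$ that depend only on $\eta$ take values in $W'$, and form a subspace of codimension at most $(q-r)(q+1)$.*

**Proof.** The space $W'$ is the null space of the conditional expectation of the projection onto $W^\perp$. It is therefore measurable, and $W'\subset W$ almost surely. The first assertion follows from Fubini's theorem.

Let $m=1$. Write the members of $\mathcal M$ as $b(a,y)=f(a)+g(y)$, using fixed versions of a basis. Draw $y_0,\dots,y_q$ independently from the law of $\eta$ conditioned on $\dim W'=r$. For almost every $a$, almost surely,
$$U_1\cap W(a,y_0)\cap\dots\cap W(a,y_q)=\{0\}.\tag{A.1}$$
Indeed, $U_1\cap W(a,y_0)$ has dimension at most $q$. As long as the intersection contains a nonzero vector, the next draw misses that vector with probability one.

By Fubini's theorem we can fix $y_0,\dots,y_q$, and then $a_0$, so that the following hold for $a=a_0$ and for almost every $a$. Equation (A.1) is satisfied, and each $W(a,y_j)$ has dimension at most $q$ and contains $W'(y_j)$ and all the vectors $b(a,y_j)$.

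The requirements $b(a_0,y_j)\in W'(y_j)$, $0\le j\le q$, amount to at most $(q-r)(q+1)$ linear conditions on $b$. When they hold,
$$f(a)-f(a_0)=b(a,y_j)-b(a_0,y_j)\in U_1\cap W(a,y_j)\quad\text{for every }j.$$
By (A.1), $f$ is constant almost everywhere. This proves the case $m=1$.

For $m>1$, apply that case with $(\xi_2,\dots,\xi_m,\eta)$ in place of $\eta$. It yields a space $W_1\subset W$ of essential maximal dimension $q_1\le q$. This space inherits the hypothesis for $\xi_2,\dots,\xi_m$, and $W_1'=W'$. By induction, the codimension is at most
$$(q-q_1)(q+1)+(q_1-r)(q_1+1)\le(q-r)(q+1).\qquad∎$$

In particular, if $\eta$ is constant and no nonzero vector lies in $W$ almost surely, then $W'=\{0\}$ and
$$\dim\mathcal M\le q(q+1).\tag{A.2}$$

### A.2 Proofs of the theorems

#### A.2.1 Proof of Theorem 1

Give $X$ the law $\mu$, and apply (A.2) with $\xi_s=X_s$ to each finite dimensional subspace of $\mathcal N$. Sharpness was shown in subsection 4.1. ∎

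#### A.2.2 Proof of Theorem 2

Put $N=q(q+1)+1$ and $Q(b)=\int b^\top\Sigma b\,d\mu$. We show that, for some $C=C(k,\omega)>0$, there is no $N$-dimensional subspace of $\mathcal H$ on which $Q(b)\le C\|b\|^2$.

This suffices. Take $\mathcal E$ to be the spectral subspace of the bounded form $Q$ for $[0,C]$. Then $\dim\mathcal E<N$, and (2.1) follows from $E\{b(X)^\top T\}^2\ge Q(b)$. The spectrum in $[0,C]$ consists of finitely many eigenvalues, and the null space of $Q$ is $\mathcal N\cap\mathcal H$. This gives the last assertion of the theorem.

Suppose there is no such $C$. Then there is a sequence of designs, indexed here by $n$, with the same $k,q,\omega$ and arbitrary numbers of tuning variables, each having $N$ orthonormal functions on which $Q\to0$. For the rest of this proof, $X$ has law $\mu$. Arrange these functions as the columns of
$$B^n=A^n+\sum_sZ_s^n,$$
where $A^n$ is constant and $Z_s^n$ is a centered function of $X_s$. Then
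$$E|B^n|^2=N,\qquad E|\Sigma_n^{1/2}B^n|^2\to0.\tag{A.3}$$

Order the variables so that $E|Z_s^n|^2$ decreases in $s$, and hence is at most $N/s$. Extend the list by dummy variables with $U_s^n=\{0\}$. Along a subsequence, for all $s$ and $m$, the projections onto $U_s^n$ converge to that onto some $U_s$, and in distribution
$$Z_s^n\to Z_s,\qquad R_m^n:=A^n+\sum_{s>m}Z_s^n\to R_m.$$
The columns of $Z_s$ lie in $U_s$. Also $EZ_s=0$, $\sum_sE|Z_s|^2\le N$ and $E|R_m|^2\le N$.

**Lemma A.2.** *For all large $m$, any polynomial that vanishes almost surely at $R_m$ vanishes on the affine hull of its support.*

**Proof.** Let $R_\infty$ be a subsequential limit in distribution of $R_m$. It is also the limit of $R_{m_j}^{n_j}$ for suitable $m_j,n_j\to\infty$. Apart from a constant, these are row sums of independent terms with second moments at most $N/m_j$. By Khintchine's theorem, a limit of shifted row sums of such a null array is infinitely divisible (Sato 1999, Theorem 9.3).

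For $m'>m$, $R_m$ is distributed as the independent sum $\sum_{m<s\le m'}Z_s+R_{m'}$. Letting $m'\to\infty$ shows that it is distributed as $\sum_{s>m}Z_s+R_\infty$. Hence
$$\operatorname{dir}R_m=\operatorname{dir}R_\infty+\sum_{s>m}\operatorname{dir}Z_s.$$
These spaces decrease, so they equal one space $D$ for all large $m$. Fix such an $m$.

Let a polynomial of exact degree $h\ge1$ on the affine hull vanish almost surely. Split $R_\infty$ into $h$ independent identically distributed parts, each of which has the same dir as $R_\infty$. Split the indices $s>m$ into $h$ consecutive blocks, each long enough to span $D$ together with $\operatorname{dir}R_\infty$. This represents $R_m$ as an independent sum $V_1+\dots+V_h$ with $\operatorname{dir}V_i=D$ for every $i$.

The polynomial vanishes on the sum of the supports. Taking one difference in each summand shows that the symmetric $h$-linear form of its leading term vanishes on $D^h$, a contradiction. So the polynomial is constant, and the constant is zero. ∎

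Fix such an $m$, write $R=R_m$, and let $B=Z_1+\dots+Z_m+R$ with independent summands. Then $B^n\to B$ in distribution.

**Lemma A.3.** *The matrix $B$ has the following properties.*

*(i) $\operatorname{rank}B\le q$ almost surely.*

*(ii) $P(v\in\operatorname{col}B)=0$ for $v\ne0$. If $s\le m$, $z$ is in the support of $Z_s$ and $0\ne v\in U_s$, then $P\{v\in\operatorname{col}(z+B-Z_s)\}=0$.*

*(iii) There is no $\theta\ne0$ with $B\theta=0$ almost surely.*

**Proof.** (i) If the $(q+1)$-th largest singular value of $B^n$ exceeds $\delta$, then $\lambda_{q+1}\le|\Sigma_n^{1/2}B^n|^2/\delta^2$. By (A.3) and (A3)(a), the probability of this event tends to zero. Apply the portmanteau theorem and let $\delta\downarrow0$.

(ii) Let $|v|=1$, and take unit vectors $v_n\in U_s^n$ tending to $v$. For $M,\delta>0$, let $O$ be the open set of matrices $A$ such that $|A\theta-v|<\delta$ for some $|\theta|\le M$. The events
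$$F_n=\{|Z_s^n-z|<\delta/M\},\qquad G_n=\{z+B^n-Z_s^n\in O\}$$
are independent, and $\liminf P(F_n)>0$. On their intersection,
$$|\Sigma_n^{1/2}v_n|\le M|\Sigma_n^{1/2}B^n|+2\delta+|v_n-v|.$$
Since $F_n$ depends only on $X_s$, (A.3) and (A3)(c) give
$$P(F_n)P(G_n)\le P(F_n)\,\omega(9\delta^2)+o(1).$$
Thus $P(z+B-Z_s\in O)\le\omega(9\delta^2)$. Letting $\delta\downarrow0$ and then $M\to\infty$ proves the second statement. The first follows in the same way from (A3)(b), without $F_n$.

(iii) Suppose that $|\theta|=1$ and $b^n=B^n\theta\to0$ in probability. Let $\xi_s=Z_s^n\theta$, and let $\xi_s'$ be an independent copy. Then
$$|Ee^{iu^\top b^n}|^2\le\exp\Big[-\sum_sE\{1-\cos u^\top(\xi_s-\xi_s')\}\Big],$$
and the left side tends to one uniformly on $|u|\le1$. Averaging the exponent over this ball gives $\sum_sE\min(1,|\xi_s-\xi_s'|^2)\to0$. We can therefore choose constants $a_s\in U_s^n$ such that $\zeta_s=\xi_s-a_s$ satisfies
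$$\sum_sE\min(1,|\zeta_s|^2)\to0.\tag{A.4}$$

Fix $t>0$ with $\omega(t)\le1/4$. The event
$$H_s=\{|b^n-\zeta_s|\le\sqrt t/2,\ \ |\zeta_j|\le1\text{ for all }j\ne s\}$$
depends only on $X_{-s}$. By (A.4), for large $n$ it has probability at least $3/4$ for every $s$. The events
$$H_s\cap\{|\zeta_s|>1\}\cap\{\zeta_s^\top\Sigma_n\zeta_s>t|\zeta_s|^2\}$$
are disjoint. By (A3)(c), the $s$-th has conditional probability at least $1/2$ given $X_s$ whenever $|\zeta_s|>1$. On it, $|\Sigma_n^{1/2}b^n|\ge\sqrt t\,|\zeta_s|/2$. Consequently
$$E|\Sigma_n^{1/2}b^n|^2\ge\frac t8\sum_sE\big[|\zeta_s|^2\,1\{|\zeta_s|>1\}\big].$$
With (A.3) and (A.4), this gives $E|b^n-Eb^n|^2\le\sum_sE|\zeta_s|^2\to0$. Since $b^n\to0$ in probability, it follows that $E|b^n|^2\to0$. But $E|b^n|^2=1$. ∎

We can now finish the proof. By Lemma A.3, Lemma A.1 applies with $\xi_s=Z_s$, $\eta=R$, $W=\operatorname{col}B$ and the $N$-dimensional space $\{B\theta\}$. It gives an integer $r\le q$ and a subspace $\Theta\subset\mathbb R^N$ with
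$$N-\dim\Theta\le(q-r)(q+1),\tag{A.5}$$
on which $Z_1,\dots,Z_m$ are constant, hence zero. The restriction $R'$ of $R$ to $\Theta$ equals that of $B$, and has rank at most $r$ almost surely.

Let $\mathcal A$ be the affine hull of the support of $R'$, and $\rho$ the largest rank in $\mathcal A$. Lemma A.2, applied to minors, shows that $\rho\le r$ and $P(\operatorname{rank}R'=\rho)>0$. Take $A_0\in\mathcal A$ and independent standard Gaussian elements $G,G'$ of $\operatorname{dir}R'$.

Suppose that some $v\ne0$ lies in $\operatorname{col}(A_0+g+G')$ with positive probability, for some $g\in\operatorname{dir}R'$. The minors of order $\rho+1$ of the augmented matrix $(A,v)$ then vanish on a subset of $\mathcal A$ of positive measure, hence on all of $\mathcal A$. Thus $v\in\operatorname{col}R'$ whenever $R'$ has rank $\rho$, contradicting Lemma A.3(ii).

It follows that (A.2) applies to the two variables $G,G'$ and the vectors $(A_0+G+G')\theta$, $\theta\in\Theta$. By Lemma A.3(iii), these form a space of dimension $\dim\Theta$. Hence $\dim\Theta\le r(r+1)$. Together with (A.5) this gives $N\le q(q+1)$, a contradiction. ∎

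#### A.2.3 Proof of Theorem 3

*Sufficiency.* By (A2) and (2.3), the maps $L\{u(x_s),\cdot\}$ and $L\{\cdot,v(x_t)\}$ are invertible almost everywhere. For the same reason, neither $u(X_s)$ nor $v(X_t)$ is confined to a hyperplane. Each $k\times k$ matrix $A$ therefore determines functions $f_A,g_A$ with
$$u^\top Av=f_A(x_s)^\top L(u,v)=g_A(x_t)^\top L(u,v).$$
The linear map $A\mapsto f_A-g_A$ takes values in $\mathcal N$. If the image of $A$ is zero, then $f_A$ is a constant $c$, and $u^\top Av=c^\top L(u,v)$ as bilinear forms. The kernel thus has dimension at most $k$, and $\dim\mathcal N\ge k^2-k$. Theorem 1 gives equality.

*Necessity.* Let $\dim\mathcal N=k(k-1)$. An analytic matrix has its maximal rank almost everywhere, so Theorem 1 forces $S$ to have rank at most one. Let $\tau$ be a column of $S$ that is not identically zero. Then $W=\tau^\perp$ almost everywhere, and $T$ is a multiple of $\tau(X)$. Put $q=k-1$.

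Apply Lemma A.1 with $\xi_1=X_s$ and $\eta=X_{-s}$, and then apply (A.2) to $W'$. With $r_s$ the resulting value of $r$,
$$\dim\mathcal N\le(q-r_s)(q+1)+r_s(r_s+1)=q(q+1)-r_s(q-r_s).$$
Hence $r_s$ is $0$ or $q$. If $r_s=q$, no member of $\mathcal N$ depends on $x_s$, and by analyticity neither does the direction of $\tau$. If $r_s=0$, call $s$ active. An active index has two properties, the second by analyticity:

(P1) every nonzero member of $\mathcal N$ depends on $x_s$;

(P2) for almost every $x_{-s}$ and every $v\ne0$, $v^\top\tau\ne0$ for almost every $x_s$.

By (A2), at least two indices are active. We show that exactly two are. Suppose that $1,2,3$ are all active.

First let $k\ge3$. Choose two values $z,z'$ of $x_3$ outside the relevant null sets. The members of $\mathcal N$ with $b_3(z)=b_3(z')$ form a subspace of codimension at most $k$. By (P1), restriction to $x_3=z$ is injective. The restricted functions take values in $W(\cdot,z)\cap W(\cdot,z')$, which has dimension $k-2$ by (P2). This intersection satisfies the hypothesis of Lemma A.1: use (P2) for index $2$ when conditioning on $x_1$, and for index $1$ otherwise. Then (A.2) yields the contradiction
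$$\dim\mathcal N\le k+(k-2)(k-1)<k(k-1).$$

Now let $k=2$. A basis of $\mathcal N$ forms a $2\times2$ matrix $B=\sum_sZ_s(x_s)$ with $\det B=0$. Let $\langle\cdot,\cdot\rangle$ be the nondegenerate symmetric bilinear form with $\langle A,A\rangle=\det A$, and let $D_s=\operatorname{dir}Z_s(X_s)$. Taking differences in two variables shows that the $D_s$ are mutually orthogonal. For active $s$, (P1) says that the matrices in $D_s$ have no common null vector.

If such a $D_s$ were a line, it would be spanned by an invertible matrix. The equation $\det B=0$ would then be a proper quadratic, allowing $Z_s$ at most two values. So $Z_s$ would be constant on a set of positive measure. By (P2), $B$ would vanish there for almost every $x_{-s}$, making all other $Z_t$ constant. This is impossible.

Hence $D_1,D_2,D_3$ have dimension at least two. Being mutually orthogonal in a space of dimension four, they all equal one plane $D=D^\perp$, which contains every other $D_t$. Write $B=B_0+\Delta$ with $B_0$ constant and $\Delta\in D$. Then $\det B_0+2\langle B_0,\Delta\rangle=0$, so $B_0\in D^\perp=D$. A plane of singular $2\times2$ matrices without a common null vector has a common column space. This fixed line equals $W(x)$ wherever $B(x)\ne0$, contrary to (A2).

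Thus exactly two variables are active. Denote their values by $a$ and $y$, and write $\tau=\tau(a,y)$. Let $\mathcal P$ be the space of pairs $(f,g)$ satisfying
$$f(a)^\top\tau(a,y)=g(y)^\top\tau(a,y)\quad\text{a.e.}$$
The map $(f,g)\mapsto f-g$ is onto $\mathcal N$, and its kernel consists of the constant pairs $(c,c)$. So $\dim\mathcal P=k^2$. Fix versions of a basis.

In the dual space $\mathcal P^*$, let $F(a)$ consist of the functionals $(f,g)\mapsto f(a)^\top w$, and $G(y)$ of the functionals $(f,g)\mapsto g(y)^\top w$, for $w\in\mathbb R^k$. Both spaces have dimension $k$. For almost every $(a,y)$, the choice $w=\tau(a,y)$ gives the same nonzero element $\ell(a,y)$ of both.

For almost every $(y_1,\dots,y_k)$, (P2) shows that $\ell(a,y_1),\dots,\ell(a,y_k)$ is a basis of $F(a)$ for almost every $a$. These spaces $F(a)$ span $\mathcal P^*$, because $f=0$ forces $g=0$. Counting dimensions gives
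$$\mathcal P^*=G(y_1)\oplus\dots\oplus G(y_k).$$
Choose $y_0,\dots,y_k$ outside null sets, so that this holds for every $k$ of them. Then $G(y_0)$ projects bijectively onto each summand. We may therefore identify $\mathcal P^*$ with the $k\times k$ matrices in such a way that
$$G(y_j)=\{we_j^\top:w\in\mathbb R^k\}\ \ (j\ge1),\qquad\ell(a,y_0)=u(a)(1,\dots,1),\quad u(a)=\tau(a,y_0).$$
Since $\ell(a,y_0)$ is a combination of the $\ell(a,y_j)$, each of those is a multiple of $u(a)e_j^\top$. Hence $F(a)=\{u(a)w^\top:w\in\mathbb R^k\}$.

Next, by (P2), choose $a_0,\dots,a_k$ outside null sets so that any $k$ of the $u(a_i)$ are independent. Write $\ell(a_i,y)=u(a_i)v_i(y)^\top$. For almost every $y$, the elements with $i\ge1$ form a basis of $G(y)$, and the element with $i=0$ is a combination of them. All coordinates of $u(a_0)$ in the basis $u(a_1),\dots,u(a_k)$ are nonzero, so every $v_i(y)$ is proportional to $v(y):=v_0(y)$. Thus $G(y)=\{wv(y)^\top:w\in\mathbb R^k\}$, and $\ell(a,y)\in F(a)\cap G(y)$ is a multiple of $u(a)v(y)^\top$.

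Finally, restriction to the constant pairs is a linear map $\Lambda:\mathcal P^*\to\mathbb R^k$ with $\Lambda\ell(a,y)=\tau(a,y)$. So (2.3) holds with $L(u,v)=\Lambda(uv^\top)$. ∎

#### A.2.4 Proof of Theorem 4

By Theorem 2, $\Gamma=Eg_ig_i^\top$ has at most $q(q+1)$ eigenvalues below $C$. The shifted Legendre basis gives $\sup_x|\Psi(x)|^2=O(d_2J)$, so $|g_i|^2=O(d_2J)$ uniformly. For a centered stationary sequence of matrices $V_i$ bounded by $K$, the definition of $\beta$-mixing gives $|E\operatorname{tr}V_0^\top V_j|\le2K^2\beta(j)$. Consequently
$$E|\hat\Gamma-\Gamma|^2=O(d_2^2J^2/n)\to0.$$
With probability tending to one, $\hat\Gamma\ge(C/2)I$ on the span of the eigenvectors not used in $\hat{\mathcal E}$. Let $\hat\Pi$ project onto that span.

Let $\alpha^*=\Psi\theta^*$ be the orthogonal projection of $\alpha$ onto the spline space. The component residuals are centered and hence orthogonal, so $\|\alpha-\alpha^*\|^2=O(d_2J^{-2p})$. Put
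$$e_i=(\alpha-\alpha^*)(X_i)^\top T_i,\qquad\zeta=n^{-1}\sum_ig_i\sigma(X_i,T_i)\varepsilon_i.$$
Boundedness gives $Ee_i^2=O(d_2J^{-2p})$, and the martingale property gives $E|\zeta|^2=O(d_2J/n)$.

Multiply the normal equations by $\delta=\hat\Pi(\hat\theta-\theta^*)$ and apply the Cauchy–Schwarz inequality:
$$\delta^\top\hat\Gamma\delta\le(\delta^\top\hat\Gamma\delta)^{1/2}\Big(n^{-1}\sum_ie_i^2\Big)^{1/2}+|\delta|\,|\zeta|.$$
Since $|\delta|^2\le(2/C)\,\delta^\top\hat\Gamma\delta$, we obtain $|\delta|^2=O_p(d_2J^{-2p}+d_2J/n)$. The distance from $\hat\alpha-\alpha$ to $\hat{\mathcal E}$ is at most $|\delta|+\|\alpha-\alpha^*\|$. ∎
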